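# Multiplicatively corrected generalized Birnbaum–Saunders kernel estimators with minimax rates at every point of a Pareto-type tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jones–Linton–Nielsen (JLN) correction lowers the bias of generalized Birnbaum–Saunders (GBS) kernel density estimators from $O(h)$ to $O(h^2)$ at a fixed point. We show that, for this estimator and its iterates, the relative smoothing bias carries an additional factor: the local distance of the density from a power law. Our bounds are nonasymptotic and uniform in the point. They require a smooth, rapidly decreasing generator, such as the normal one; Student generators are excluded. For Pareto-type densities with tail index at most $\alpha$, second-order parameter $\rho$ and log-smoothness $\beta>1$, we determine the minimax rate for $\log f(x)$ at every $x\ge1$. An iterated JLN estimator attains it up to $x_n=n^{1/(\alpha+2\rho)}$, and a geometric extrapolation attains it beyond $x_n$. A data-driven version, which needs only bounds on the parameters, attains these rates in probability for all $x\geq 1$ simultaneously, at the cost of a factor between $\log\log n$ and $\log n$ in the sample size.

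*AMS subject classifications:* 62G07, 62G20, 62G32.

*Keywords:* Generalized Birnbaum–Saunders kernel; Heavy tailed data; Minimax rate; Multiplicative bias correction.

## 1. Introduction

Consider independent positive observations $X_1,\dots,X_n$ with common density $f$. An asymmetric kernel estimator of $f(x)$ has the form $n^{-1}\sum_iK_{x,h}(X_i)$, where $K_{x,h}$ is a density on $(0,\infty)$ that concentrates at $x$ as $h\to0$. Examples use the gamma kernels of Chen (2000), the Birnbaum–Saunders kernel of Jin and Kawczak (2003) and the GBS kernels of Marchant, Bertin, Leiva and Saulo (2013). See also Kakizawa (2021), and Ouimet (2026) for minimax properties of gamma kernels.

The multiplicative bias correction (MBC) methods of Terrell and Scott (1980) (TS) and Jones, Linton and Nielsen (1995) were carried over to asymmetric kernels by Hirukawa (2010) and Hirukawa and Sakudo (2014). Zougab and Adjabi (2016) treated GBS kernels, with heavy tailed data in view. Their Theorems 1 and 2 give, at a fixed $x$, a bias $O(h^2)$ and a variance $O(n^{-1}h^{-1/2})$. Igarashi and Kakizawa (2020a) corrected the variance calculation for asymmetric JLN estimators. Igarashi and Kakizawa (2020b) constructed additive and multiplicative corrections of any order $p$, with squared error rate $n^{-4p/(4p+1)}$. Iteration of the JLN step goes back to Jones et al. (1995); see also Di Marzio and Taylor (2004).

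Fixed-point and integrated errors say little about the tail, where $f$ is small and relative error is what matters. Geenens and Wang (2018) and Béranger, Duong, Perkins-Kirkpatrick and Sisson (2019) use the logarithmic scale to improve tail behaviour, with bias and variance expansions at a fixed point. The leading bias of the local log-linear estimator of Geenens and Wang vanishes at power laws. The idea of an MBC whose bias vanishes on a model is due to Hjort and Glad (1995) and Jones, Signorini and Hjort (1999), who fit a parametric start. In extreme value theory, Hall and Welsh (1984) found the best rate for the tail index, Weissman (1978) introduced extrapolation along a fitted power law, and Moriyama (2024) compared kernel and extrapolation estimators of tail probabilities.

The aim of this paper is a version of Theorem 2 of Zougab and Adjabi (2016) that holds, and gives the optimal rate, along the whole tail. The key fact is that the JLN-GBS estimator removes the smoothing bias of every power law without fitting one. For smooth, rapidly decreasing generators we obtain three results.

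1. The bias and variance bounds hold uniformly in $x$, at every order of correction, with an additional small factor in the bias (Theorem 1).
2. Over smooth Pareto-type classes, this yields the minimax rate at every $x\ge1$ (Theorem 2). The rate passes continuously from the kernel rate $n^{-\beta/(2\beta+1)}$ to the Hall–Welsh rate $n^{-\rho/(\alpha+2\rho)}$.
3. One data-driven estimator attains these rates at all points simultaneously, up to logarithmic factors (Theorem 3).

We also show that TS-type and additive corrections of GBS estimators, of any fixed order, lose a power of $n$ in the tail, except for finitely many tail indices (Proposition 1). To our knowledge, neither the uniform bounds nor the rate over the whole tail has been obtained before.

Section 2 recalls the GBS kernels. Section 3 contains the estimators and the theorems, and Section 4 the comparison with other corrections. The proofs are in Section 5, and Section 6 concludes.

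## 2. A brief review of GBS kernels

### 2.1. GBS distribution

A generator $g$ defines an even density $\varphi(z)\propto g(z^2)$. Let $Z\sim\varphi$ and $u_j=\mathbb EZ^{2j}$. The GBS kernel with target $x$ and bandwidth $h$ is the density of $x\exp\{2\operatorname{arsinh}(\sqrt hZ/2)\}$, namely
$$K_{x,h}(y)=\frac{\sqrt{y/x}+\sqrt{x/y}}{2y\sqrt h}\;\varphi\Big(\frac{\sqrt{y/x}-\sqrt{x/y}}{\sqrt h}\Big),\qquad y>0 .$$
The normal generator is $g(u)=e^{-u/2}$, and the power-exponential (PE) generator is $g(u)=e^{-u^\nu/2}$.

### 2.2. GBS kernel estimator

The standard estimator is $\hat f_{1,h}(x)=n^{-1}\sum_iK_{x,h}(X_i)$. Its leading relative bias is $hu_1(xf'+x^2f'')/(2f)$ (Marchant et al., 2013). If $f(x)\propto x^{-\alpha-1}$, this equals $hu_1(\alpha+1)^2/2$, so it does not decrease along the tail.

## 3. MBC for GBS estimators in the tail

### 3.1. Estimators

Put $\hat f_{0,h}\equiv1$ and
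$$\hat f_{j+1,h}(x)=\hat f_{j,h}(x)\,\frac1n\sum_{i=1}^n\frac{K_{x,h}(X_i)}{\hat f_{j,h}(X_i)}.\tag{1}$$
The denominators are positive when $\varphi(0)>0$. We fix $m\ge2$ and study $\hat f_{m,h}$. The case $m=2$ is exactly the JLN-GBS estimator of Zougab and Adjabi (2016), with no truncation or sample splitting.

For the far tail, set $\hat f^+_h(y)=\hat f_{m,h}(y)+1/(ny)$ and, for $1\le y\le x$,
$$\tilde f(x;y,h)=\{\hat f_h^+(y)\}^{1+\tau}\{\hat f_h^+(y/e)\}^{-\tau},\qquad\tau=\log(x/y).\tag{2}$$
This is a Weissman-type extrapolation. It equals $\hat f^+_h(x)$ when $y=x$. None of these estimators is renormalized.

### 3.2. Asymptotic properties

Fix $M\ge2$ and $1<\beta\le2m+1$, and let $l=\lceil\beta\rceil-1$. We use two assumptions.

**A1.** $\varphi\in C^2(\mathbb R)$, $\varphi(0)>0$, and $\varphi,\varphi',\varphi''$ are $O(|z|^{-\gamma})$ for every $\gamma$.

**A2.** There are an interval $S$, a function $\psi\in C^l(\mathbb R)$ and a function $a:\mathbb R\to(0,1]$ such that $\log f(e^s)=\psi(s)$ on $S$ and, for all real $s,s'$ with $|s'-s|\le1$,
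$$|\psi'(s)|\le M,\qquad|\psi^{(j)}(s)|\le Ma(s)\quad(2\le j\le l),$$
$$|\psi^{(l)}(s')-\psi^{(l)}(s)|\le Ma(s)|s'-s|^{\beta-l},\qquad a(s')\le e^{M|s'-s|}a(s).$$

Assumption A1 holds for the normal generator and for PE generators with $\nu\ge1$, but not for Student generators. In A2, nothing is assumed about $f(e^s)$ for $s\notin S$. Power laws correspond to affine $\psi$, so $a$ measures the local distance from a power law.

Let $x=e^t$, and suppose that the distance $d$ from $t$ to $\mathbb R\setminus S$ is at least $1/M$. For an arbitrary fixed $k\ge1$, define
$$N=nh^{1/2}xf(x),\qquad\varepsilon=\Big\{1+\frac1{xf(x)}\Big\}(h^{1/2}e^{-d})^k,$$
with $\varepsilon=0$ if $S=\mathbb R$. Thus $N$ is the local sample size, and $\varepsilon$ bounds the influence of the data outside $S$. Also define
$$B_m(x)=(-1)^{m-1}\Big(\frac{u_1}2\Big)^m\Big(x\frac d{dx}\Big)^{2m-2}\frac{xf'+x^2f''}{f},$$
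$$\varphi_m=\sum_{j=1}^m(-1)^{j-1}\binom mj\varphi^{*j},\qquad R_m=\int\varphi_m^2 .$$

**Theorem 1.** *Assume A1, A2, $d\ge1/M$ and $0<h\le1$. The following statements hold with constants that depend only on $g,m,M,k$.*

*(i) If $N\ge1$ and $\varepsilon\le1$, then*
$$\frac{\operatorname{bias}\hat f_{m,h}(x)}{f(x)}=B_m(x)h^m\,\mathbf 1_{\{\beta>2m\}}+O\big(a(t)h^{\beta/2}+N^{-1}+\varepsilon\big).$$
*The first term is absent when $\beta\le 2m$. When $\beta>2m$, $B_m(x)=O(a(t))$.*

*(ii) If $N\ge1$ and $\varepsilon\le1$, then*
$$\frac{\{\operatorname{Var}\hat f_{m,h}(x)\}^{1/2}}{f(x)}=\Big(\frac{R_m}N\Big)^{1/2}+O\big(h^{1/2}N^{-1/2}+N^{-1}+\varepsilon\big).$$

*(iii) If $\beta\le2m$ and $u\ge1$, then with probability at least $1-Ce^{-u}$,*
$$\Big|\frac{\hat f_{m,h}(x)}{f(x)}-1\Big|\le C\Big(a(t)h^{\beta/2}+\varepsilon+\sqrt{u/N}+u/N\Big).$$

**Corollary 1.** *Assume A1, and let $f$ be positive and $C^{2m}$ near a fixed $x>0$. If $h\to0$ and $nh^{1/2}\to\infty$, then*
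$$\operatorname{bias}\hat f_{m,h}(x)=f(x)B_m(x)h^m+o(h^m)+O(n^{-1}h^{-1/2}).$$
*If also $h=O(n^{-c})$ for some $c>0$, then $\operatorname{Var}\hat f_{m,h}(x)\sim R_mf(x)/(nh^{1/2}x)$.*

**Proof.** See Section 5.2.

For $m=2$, the corollary gives the bias formula of Zougab and Adjabi (2016) under local smoothness alone, and with $nh^{5/2}\to\infty$ in place of $nh^{7/2}\to\infty$. Their variance constant $\int\varphi^2$ must be replaced by $R_2=\int(2\varphi-\varphi*\varphi)^2$, in line with Jones et al. (1995) and Igarashi and Kakizawa (2020a).

The new features of Theorem 1 are its uniformity and the factor $a(t)$. Where $a(t)$ is small, the bandwidth need not tend to zero.

### 3.3. Global property

Let $\alpha,\rho\in[1/M,M]$ and $1<\beta\le2m$. Denote by $\mathcal H(\alpha,\rho,\beta)$ the class of densities that satisfy A2 with
$$S=[-1,\infty),\qquad a(s)=\min(1,e^{-\rho s}),\qquad|\psi(0)|\le M,$$
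and whose tail index $\alpha_f=-1-\lim_{s\to\infty}\psi'(s)$ is at most $\alpha$. This limit exists, and $f(x)$ is proportional to $x^{-\alpha_f-1}\{1+O(x^{-\rho})\}$; see (14). The class is therefore a smooth version of the class of Hall and Welsh (1984).

Put $x_n=n^{1/(\alpha+2\rho)}$ and
$$r_n(x)=\begin{cases}(nx^{-\alpha})^{-\beta/(2\beta+1)}\,x^{-\rho/(2\beta+1)},&1\le x\le x_n,\\[1mm] n^{-\rho/(\alpha+2\rho)}\{1+\log(x/x_n)\},&x>x_n.\end{cases}$$

**Theorem 2.** *Assume A1. There are $c,C,n_0>0$ such that the following hold for all $n\ge n_0$ and all $x\ge1$.*

*(i) With $y=\min(x,x_n)$ and $h=(y/x_n)^{2(\alpha+2\rho)/(2\beta+1)}$,*
$$\sup_{f\in\mathcal H(\alpha,\rho,\beta)}\mathbb E\{\log\tilde f(x;y,h)-\log f(x)\}^2\le Cr_n(x)^2.$$

*(ii) If $M\ge\alpha+|\log\alpha|+2$, then every estimator $T$ satisfies*
$$\sup_{f\in\mathcal H(\alpha,\rho,\beta)}\mathbb E\{T-\log f(x)\}^2\ge c\,r_n(x)^2.$$

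**Proof.** See Section 5.3.

The rate $(nx^{-\alpha})^{-\beta/(2\beta+1)}$ is the usual kernel rate for the number of observations of size comparable to $x$. The factor $x^{-\rho/(2\beta+1)}$ is the gain provided by the JLN correction. If $\rho>\alpha\beta$, the relative error decreases as $x$ moves from $1$ to $x_n$.

### 3.4. Choice of bandwidth

The tuning in Theorem 2 depends on $(\alpha,\rho,\beta)$. We remove this dependence by the method of Lepski (1990), applied to a single list that contains both extrapolation thresholds and bandwidths.

For $x=e^t\ge1$, form an ordered list of pairs $\iota=(s,b)$:

- first, the pairs $(s,1)$, for the integers $s$ with $1\le s<t$ and $s\le\log^2n$, in increasing order;
- then, if $t\le\log^2n$, the pairs $(t,2^{-j})$, $j=0,\dots,\lfloor\log_2n\rfloor$.

Put $L_b=\log(b^{-1}\log n)$ and
$$T_\iota=\log\tilde f(x;e^s,b^2),\qquad\hat N_\iota=\#\{i:s-b\le\log X_i\le s\},\qquad\hat\sigma_\iota=(1+t-s)(L_b/\hat N_\iota)^{1/2}.$$
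For a constant $\Gamma$, retain the pairs with $\hat N_\iota\ge\Gamma L_b$. Let $\hat\iota$ be the first retained pair such that
$$|T_{\hat\iota}-T_\iota|\le\Gamma(\hat\sigma_{\hat\iota}+\hat\sigma_\iota)\quad\text{for all later retained }\iota .$$
Set $\check f(x)=\exp T_{\hat\iota}$, or $\check f(x)=1$ if no pair is retained.

**Theorem 3.** *Assume A1. There is a $\Gamma$, depending only on $g,m,M$, with the following property. Let $\alpha,\rho\in[1/M,M]$ and $1<\beta\le2m$, and put*
$$L_n(x)=\log\log n+\log_+(x_n/x).$$
*For all large $n$, uniformly over $f\in\mathcal H(\alpha,\rho,\beta)$ with $\alpha_f=\alpha$,*
$$\mathbb P\Big\{|\log\check f(x)-\log f(x)|\le C\,r_{n/L_n(x)}(x)\ \text{ for all }x\ge1\Big\}\ge1-\frac C{\log^2n}.$$

**Proof.** See Section 5.4.

For bounded $x$, the penalty is the factor $\log n$ familiar from uniform density estimation. For $x\ge x_n$, it is the factor $\log\log n$ that Carpentier and Kim (2015) found for adaptive estimation of the tail index. We do not prove that $L_n(x)$ is necessary at each $x$.

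## 4. Comparison for heavy tailed densities

Fix $p\ge1$ and distinct $\lambda_1,\dots,\lambda_p>0$. Let $c_1,\dots,c_p$ satisfy $\sum c_i=1$ and $\sum c_i\lambda_i^j=0$ for $1\le j<p$. The TS-type and additive corrections of order $p$ are
$$\prod_i\hat f_{1,\lambda_ih}^{\,c_i}\qquad\text{and}\qquad\sum_ic_i\hat f_{1,\lambda_ih}.$$
These are constructions of the kind studied by Igarashi and Kakizawa (2020b). The product with $p=2$ is the TS-GBS estimator of Zougab and Adjabi (2016). Consider the Pareto density
$$f_0(x)=\alpha e^{-\alpha}x^{-\alpha-1}\mathbf 1_{\{x\ge1/e\}},$$
which belongs to every $\mathcal H(\alpha,\rho,\beta)$ when $M$ is large.

**Proposition 1.** *Assume A1, and let $\hat f$ be either correction of order $p$. For all but finitely many $\alpha>0$, the following holds under $f_0$. If $x=x(n)\ge1$, $h=h(n)\to0$ and $nh^{1/2}x^{-\alpha}\to\infty$, then*
$$\hat f(x)/f_0(x)-1\quad\text{is not}\quad o_P\{(nx^{-\alpha})^{-2p/(4p+1)}\}.$$

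**Proof.** See Section 5.5.

At $x=x_n$ the minimax rate is $(nx^{-\alpha})^{-1/2}$. Hence no fixed order $p$ attains it in this regime, whereas $m=2$ already does. For $p=m$ and $\beta=2m$, Theorem 2 improves on the rate in Proposition 1 by the factor $x^{-\rho/(4m+1)}$ throughout $[1,x_n]$.

Zougab and Adjabi (2016) use the Burr density $3x^2/(1+x^3)^2$ and the density $(1+x)^{-2}$ as examples. For $M$ large, these lie in our classes for every $\beta\le 2m$, with $\alpha=\rho=3$ and $\alpha=\rho=1$ respectively. Table 1 lists the rates when $\rho=\alpha$.

**Table 1.** Error rates at $x=n^{\theta/\alpha}$ for $\rho=\alpha$, $\beta=4$ and $m=p=2$.

| $\theta$ | $0$ | $1/6$ | $1/3$ | $\ge1$ |
|---|---|---|---|---|
| Minimax rate (Theorem 2) | $n^{-4/9}$ | $n^{-7/18}$ | $n^{-1/3}$ | $n^{-1/3}\log n$ |
| Barrier for TS-GBS at $f_0$ (Proposition 1) | $n^{-4/9}$ | $n^{-10/27}$ | $n^{-8/27}$ | not applicable |

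## 5. Proofs

### 5.1. Preliminaries

Constants $c,C$ depend only on $g,m,M,k$ and on indicated indices, unless stated otherwise. We write $U\asymp V$ for $cV\le U\le CV$. Put $b=h^{1/2}\le1$ and
$$\zeta=\frac2b\sinh\frac{bz}2,\qquad\kappa(z)=\cosh\Big(\frac{bz}2\Big)\varphi(\zeta),\qquad\omega(z)=(1+|z|)e^{b|z|}.$$
Then $\kappa$ is an even density, $K_{x,h}(y)=(by)^{-1}\kappa\{b^{-1}\log(y/x)\}$, and $\omega(z+y)\le\omega(z)\omega(y)$. Since $|z|\le|\zeta|$ and $e^{b|z|/2}\le1+|\zeta|$, A1 gives, for every $\gamma$,
$$|\kappa|+|\kappa'|+|\kappa''|\le C_\gamma\omega^{-\gamma},\qquad|\kappa(z)-\varphi(z)|\le C_\gamma b(1+|z|)^{-\gamma}.\tag{3}$$
The second bound follows by differentiating in $b$ and using $|\partial_b\zeta|\le z^2e^{b|z|/2}$. Moreover, $\kappa\ge c$ on an interval $[-z_0,z_0]$ that does not depend on $b$.

Fix $x=e^t$ and put $Y_i=(\log X_i-t)/b$. Define finite measures by
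$$\nu_0=\frac1{nb}\sum_iX_i^{-1}\delta_{Y_i},\qquad\nu_{j+1}=\frac{\nu_j}{\kappa*\nu_j}.$$
By induction from (1), the $i$th observation has weight $\{nbX_i\hat f_{j,h}(X_i)\}^{-1}$ in $\nu_j$, and
$$\hat f_{m,h}(x)=\prod_{j=0}^{m-1}(\kappa*\nu_j)(0).$$
On an interval $J$ of length $z_0$ we have $\kappa*\nu_j\ge c\nu_j(J)$, so that $\nu_{j+1}(J)\le1/c$. Therefore, for every sample,
$$\nu_j([z,z+1])\le C,\qquad\kappa*\nu_j\le C\qquad(j\ge1).\tag{4}$$
This bound will replace any truncation of the denominators.

The deterministic counterpart of this recursion is
$$v_0(z)=e^{\psi(t+bz)},\qquad v_{j+1}=\frac{v_j}{\kappa*v_j},\qquad\bar f=\prod_{j=0}^{m-1}(\kappa*v_j)(0)=\frac{f(x)}{v_m(0)}.$$
Convolution with $\kappa$ does not increase the Lipschitz constant of the logarithm. Hence $|(\log v_j)'|\le2^jMb$, and by (3),
$$v_j\asymp1,\qquad v_j=1+O(b)\qquad(1\le j\le m).\tag{5}$$

### 5.2. Proof of Theorem 1 and Corollary 1

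#### 5.2.1. Bias

**Lemma 1.** *We have $\bar f/f(x)-1=B_m(x)h^m\mathbf 1_{\{\beta>2m\}}+O(a(t)b^\beta)$. If $\beta>2m$, then $B_m(x)=O(a(t))$.*

*Proof.* Let $V\sim\kappa$ and $\chi_j=\log v_j$. Then $\chi_{j+1}=-\Phi\chi_j$, where
$$\Phi\chi(z)=\log\mathbb E\exp\{\chi(z+V)-\chi(z)\}.$$
Put $\delta=b^\beta$ and $A(z)=a(t+bz)$, so that $A(z+y)\le A(z)\omega(y)^M$.

*Step 1: smoothing.* Let $\Psi\in C^\infty$ be supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,l$. Put $\tilde\chi_0=\Psi*\chi_0$ and $\tilde\chi_{j+1}=-\Phi\tilde\chi_j$. By A2,
$$|\chi_0^{(l)}(z+y)-\chi_0^{(l)}(z)|\le MA(z)\delta\qquad(|y|\le1).$$
Taylor's formula, and $\int\Psi^{(j-l)}=0$ for $j>l$, then give
$$|\tilde\chi_0^{(j)}-\chi_0^{(j)}|\le CA\delta\quad(0\le j\le l),\qquad|\tilde\chi_0^{(j)}|\le C_jA\delta\quad(j>l).\tag{6}$$
Suppose two functions are $Cb$-Lipschitz and differ by $O(A\delta)$. Their images under $\Phi$ have the same two properties, by (3) and $|e^y-e^{y'}|\le|y-y'|e^{\max(y,y')}$. Thus
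$$\chi_m(0)=\tilde\chi_m(0)+O(a(t)\delta).\tag{7}$$

*Step 2: expansion of $\Phi$.* Define two scales of smooth functions:

- $\theta\in\mathcal O_r$ if $|\theta^{(j)}|\le C_jA(b^{r+j}+\delta)$ for all $j\ge0$;
- $\theta\in\mathcal P_r$ if $|\theta|\le C(b^r+\delta)$ and $\theta'\in\mathcal O_{r+1}$.

Both scales decrease with $r$. By Leibniz's rule,
$$\mathcal O_r\subset\mathcal P_r,\qquad\mathcal P_r\mathcal P_s\subset\mathcal P_{r+s},\qquad\mathcal O_r\mathcal P_s\subset\mathcal O_{r+s}.$$
By the chain rule, a smooth function of an element of $\mathcal P_0$ lies in $\mathcal P_0$.

Let $\bar u=\mathbb EV^2=u_1+O(b)$. We claim that, for $r\ge1$ and $Cb$-Lipschitz $\chi$,
$$\chi'\in\mathcal P_r\ \Longrightarrow\ \Phi\chi-\tfrac{\bar u}2(\chi''+\chi'^2)\in\mathcal P_{r+2},\tag{8}$$
and that the same holds with $\mathcal O$ in place of $\mathcal P$ on both sides.

To see this, put $D=\chi(z+V)-\chi(z)$. The constants in the following bounds grow at most like powers of $\omega(V)$, so (3) allows us to take expectations. Taylor's formula with integral remainder gives
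$$D\in\mathcal P_r,\qquad D-V\chi'\in\mathcal O_{r+1},\qquad D-V\chi'-\tfrac12V^2\chi''\in\mathcal O_{r+2}.$$
Since $\mathbb EV=0$, it follows that
$$\mathbb ED-\tfrac{\bar u}2\chi''\in\mathcal O_{r+2},\qquad\mathbb ED^2-\bar u\chi'^2\in\mathcal O_{2r+1}.$$
Next, $e^D-1-D-D^2/2=D^3F(D)$ with $|F^{(j)}(D)|\le e^{|D|}\le\omega(V)^C$. The expectation of this term is therefore in $\mathcal P_{3r}$. Hence $H=\mathbb Ee^D-1$ differs from $\frac{\bar u}2(\chi''+\chi'^2)$ by an element of $\mathcal P_{r+2}$. In particular $H\in\mathcal P_{r+1}$. As $1+H\asymp1$, we get $\log(1+H)-H\in\mathcal P_{2r+2}$, which proves (8). If $\chi'\in\mathcal O_r$, then $D\in\mathcal O_r$, and each $\mathcal P$ in this argument becomes $\mathcal O$.

*Step 3: iteration.* By A2 and (6), $\tilde\chi_0'\in\mathcal P_1$. Put $Q=\tilde\chi_0''+\tilde\chi_0'^2\in\mathcal P_2$. Then (8) gives $\tilde\chi_1+\frac{\bar u}2Q\in\mathcal P_3$, and so $\tilde\chi_1'\in\mathcal O_3$. The slope of $\psi$ is thus removed by differentiation, and every remaining term carries the factor $A$.

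If $j\ge1$ and $\tilde\chi_j'\in\mathcal O_{2j+1}$, the second form of (8) gives $\tilde\chi_{j+1}+\frac{\bar u}2\tilde\chi_j''\in\mathcal O_{2j+3}$. By induction,
$$\tilde\chi_m-(-\bar u/2)^mQ^{(2m-2)}\in\mathcal O_{2m+1},\qquad Q^{(2m-2)}\in\mathcal O_{2m}.$$
Together with (7) and $\bar f/f(x)=e^{-\chi_m(0)}$, this proves the lemma for $\beta\le2m$.

For $\beta>2m$ we have $l=2m$ and $b^{2m+1}\le\delta$. By (6),
$$Q^{(2m-2)}(0)=b^{2m}(\psi''+\psi'^2)^{(2m-2)}(t)+O(a(t)\delta).$$
Finally, $\psi''+\psi'^2=(xf'+x^2f'')/f$, and each term of its $(2m-2)$th derivative contains a factor $\psi^{(j)}$ with $j\ge2$. ∎

#### 5.2.2. Variance

Put $\mu_j=\nu_j/v_j$ and $\xi_j=\mu_j-dz$. For a signed measure $\xi$, define
$$\|\xi\|_\gamma=\sup\{|\xi(J)|\,\omega(z)^{-\gamma}:z\in\mathbb R,\ J\text{ an interval in }[z,z+1]\}.$$
For an interval $J$ of length at most one and $w\in C^1$, integration by parts gives
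$$\Big|\int_Jw\,d\xi\Big|\le\Big(\sup_J|w|+\sup_J|w'|\Big)\sup_{J'\subset J}|\xi(J')|,\tag{9}$$
where $J'$ ranges over intervals.

**Lemma 2.** *There is a nonrandom function $G$ such that, for every $\gamma\ge0$,*
$$|G|+|G'|\le C_\gamma\omega^{-\gamma},\qquad|G(z)-\varphi_m(z)|\le C_\gamma b(1+|z|)^{-\gamma},$$
*and, for every sample,*
$$\Big|\frac{\hat f_{m,h}(x)}{\bar f}-1\Big|\le C_\gamma\|\xi_0\|_\gamma,\qquad\Big|\frac{\hat f_{m,h}(x)}{\bar f}-1-\int G\,d\xi_0\Big|\le C_\gamma\|\xi_0\|_\gamma^2 .$$

*Proof.* Let
$$W_j(z,y)=\frac{\kappa(z-y)v_j(y)}{(\kappa*v_j)(z)},\qquad W_j\xi(z)=\int W_j(z,y)\,\xi(dy).$$
By (3) and the Lipschitz bound on $\log v_j$, the functions $W_j$, $\partial_zW_j$, $\partial_yW_j$ and $\partial_z\partial_yW_j$ are $O(\omega(z-y)^{-\gamma'})$ for every $\gamma'$. Likewise,
$$W_j(z,y)-\varphi(z-y)=O\{b(1+|z-y|)^{-\gamma'}\}.$$
Summing (9) over unit intervals gives, for every $\gamma\ge0$,
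$$|W_j\xi|+|(W_j\xi)'|\le C_\gamma\|\xi\|_\gamma\,\omega^\gamma.\tag{10}$$

Put $e_j=W_j\xi_j$. Since $\int W_j(z,y)\,dy=1$, we have $\kappa*\nu_j=(1+e_j)\,\kappa*v_j$, and hence $\mu_j=(1+e_j)\mu_{j+1}$. This yields the exact identities
$$\xi_{j+1}=\xi_j-e_j\mu_{j+1}=\xi_j-e_j\,dz-e_j\xi_{j+1}.\tag{11}$$

Write $\Delta=\|\xi_0\|_\gamma$. By (4) and (5), $\mu_{j+1}$ has bounded mass on unit intervals. The first identity in (11) and (10) therefore give $\|\xi_j\|_\gamma\le C\Delta$ for $j\le m$. Then (9) and (10) give $\|e_j\xi_{j+1}\|_{2\gamma}\le C\Delta^2$.

Define the linearized recursion by $\xi_0^*=\xi_0$ and $\xi_{j+1}^*=\xi_j^*-(W_j\xi_j^*)\,dz$. The second identity in (11), and (10) with exponent $2\gamma$, give $\|\xi_j-\xi_j^*\|_{2\gamma}\le C\Delta^2$ by induction. Consequently
$$\sum_{j<m}e_j(0)=\sum_{j<m}W_j\xi_j^*(0)+O(\Delta^2)=\int G\,d\xi_0+O(\Delta^2),$$
where $G$ is the kernel of $I-(I-W_{m-1})\cdots(I-W_0)$ at $z=0$. Expanding this product and using the bounds on the $W_j$ gives the stated bounds on $G$.

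Finally, $\hat f_{m,h}(x)/\bar f=\prod_{j<m}\{1+e_j(0)\}$. Each $e_j(0)$ is $O(\Delta)$, and for $j\ge1$ it is also $O(1)$ by (4) and (5). Thus every product of two or more distinct $e_j(0)$ is both $O(\Delta)$ and $O(\Delta^2)$. Expanding the product proves the lemma. ∎

From now on take $\gamma=k+M+2$. Let $\xi^{\rm in}$ and $\xi^{\rm out}$ be the restrictions of $\xi_0$ to $S_0=\{z:t+bz\in S\}$ and to its complement. Put $\Delta_0=\|\xi^{\rm in}\|_\gamma$.

**Lemma 3.** *We have $\|\xi^{\rm out}\|_\gamma\le C\varepsilon$ and, for $u\ge1$,*
$$\mathbb P\{\Delta_0>C(\sqrt{u/N}+u/N)\}\le Ce^{-u}.\tag{12}$$

*Proof.* Let $\pi(s)=e^{s+\psi(s)}$, so that $\pi(t)=xf(x)$ and
$$\mu_0=\frac1n\sum_i\frac{\delta_{Y_i}}{b\,\pi(t+bY_i)},\qquad\omega(z)^{-M-1}\le\frac{\pi(t+bz)}{\pi(t)}\le\omega(z)^{M+1}.$$
The total variation of $\xi_0$ on $[z,z+1]$ is at most $1+C\omega(z)^{M+1}/\{b\pi(t)\}$. If this interval meets the complement of $S_0$, then $\omega(z)\ge c\,\omega(d/b)\ge c\,e^d/b$. This proves the first claim.

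On $S_0$, the law $P$ of $Y_1$ has density $b\pi(t+bz)$. Let $P_n$ be the empirical law of the $Y_i$. For $i\in\mathbb Z$, put $I_i=S_0\cap[i,i+1)$ and $N_i=nb\pi(t+bi)$. Then
$$nP(I_i)\le CN_i,\qquad N_i\ge N\omega(i)^{-M-1}.$$

We use two standard inequalities, each of which fails with probability at most $2e^{-w}$.

- By Bernstein's inequality, a binomial variable with mean $\lambda$ is within $\sqrt{2\lambda w}+w$ of $\lambda$.
- By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical distribution function of $n'$ independent observations is uniformly within $\sqrt{w/(2n')}$ of the true one.

Apply the first to the count in $I_i$, and the second conditionally on that count. With probability at least $1-4e^{-w}$,
$$n\sup_{J\subset I_i}|P_n(J)-P(J)|\le C(\sqrt{N_iw}+w).$$
Now apply (9) with the weight $1/\{b\pi(t+bz)\}$ and take $w=u+|i|$. This gives
$$\sup_{J\subset I_i}|\xi_0(J)|\le C(\sqrt{w/N_i}+w/N_i)\le C\omega(i)^{M+2}(\sqrt{u/N}+u/N).$$
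A union bound over $i$ proves (12). ∎

#### 5.2.3. End of the proof

For $\beta\le2m$, Lemmas 1–3 and (5) give, for every sample,
$$|\hat f_{m,h}(x)/f(x)-1|\le C\{a(t)b^\beta+\varepsilon+\Delta_0\}.\tag{13}$$
Part (iii) follows from (12).

Now let $N\ge1$ and $\varepsilon\le1$. Integrating (12) gives $\mathbb E\Delta_0^4\le CN^{-2}$. Put $\Lambda=\int G\,d\xi^{\rm in}$, which has mean zero. By (9), $|\int G\,d\xi^{\rm out}|\le C\varepsilon$. Lemma 2 therefore gives
$$\|\hat f_{m,h}(x)/\bar f-1-\Lambda\|_{L^2(\mathbb P)}\le C(N^{-1}+\varepsilon).$$
Taking expectations and using Lemma 1 proves (i).

For the variance, we have
$$N\operatorname{Var}\Lambda=\int_{S_0}G(z)^2\frac{\pi(t)}{\pi(t+bz)}\,dz-b\pi(t)\Big(\int_{S_0}G\Big)^2=R_m+O(b).$$
Here we used three facts. The set $S_0$ contains $\{|z|<1/(Mb)\}$. The ratio $\pi(t)/\pi(t+bz)$ is $1+O(b\,\omega(z)^{M+2})$. Finally, $\pi(t)\le C$, because $\log\pi$ is Lipschitz and $\int_S\pi\le1$. Since $R_m>0$ and $\bar f/f(x)=1+O(b)$, part (ii) follows from the triangle inequality in $L^2(\mathbb P)$. ∎

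*Proof of Corollary 1.* Choose a compactly supported $\psi\in C^{2m}$ that equals $\log f(e^s)$ near $t$. Take $a\equiv1$ and $M$ large. The proof of Lemma 1 applies with $l=2m$ and $\delta=b^{2m}\{b+\varpi(b)\}=o(h^m)$, where $\varpi$ is the modulus of continuity of $\psi^{(2m)}$. Of the bounds on $\psi$, Lemmas 2 and 3 use only $|\psi'|\le M$. Since $\varepsilon=O(h^{k/2})$ with $k$ arbitrary, both conclusions follow. ∎

### 5.3. Proof of Theorem 2

Let $f\in\mathcal H(\alpha,\rho,\beta)$. By A2, the increments of $\psi'$ over $[s,s+1]$ are $O(e^{-\rho s})$. Summing them and integrating gives
$$\psi(s)=c_f-(\alpha_f+1)s+O(e^{-\rho s})\quad(s\ge0),\qquad|c_f|\le C.\tag{14}$$
Hence $cy^{-\alpha}\le yf(y)\le C$ for $y\ge1$. Also, for $e\le y\le x$ and $\tau=\log(x/y)$,
$$|\log f(x)-(1+\tau)\log f(y)+\tau\log f(y/e)|\le C(1+\tau)y^{-\rho}.\tag{15}$$
Take $k=2M+2m$. At a point $y\ge1$ we have $d=1+\log y$, and so $\varepsilon\le Cy^{-\rho}b^\beta$. With $N$ and $\Delta_0$ computed at $y$, (13) becomes
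$$|\hat f_h^+(y)/f(y)-1|\le C(y^{-\rho}b^\beta+\Delta_0+N^{-1}).\tag{16}$$

#### 5.3.1. Upper bound

Let $x\le x_n$, $r=r_n(x)$ and $b=(x/x_n)^{(\alpha+2\rho)/(2\beta+1)}$. Then
$$x^{-\rho}b^\beta=r,\qquad nbx^{-\alpha}=r^{-2}.\tag{17}$$
Thus $N\ge cr^{-2}$. Moreover $r\le n^{-c}$, because $r_n$ is monotone on $[1,x_n]$ and is a negative power of $n$ at both ends.

Put $Y=\hat f_h^+(x)/f(x)$. By (12) and (16), for large $n$,
$$\mathbb E(Y-1)^2\le Cr^2,\qquad\mathbb P(Y<1/2)\le Ce^{-c/r^2}.$$
Since $Y\ge c/n$ for every sample,
$$\mathbb E\log^2Y\le4\,\mathbb E(Y-1)^2+Ce^{-c/r^2}\log^2n\le Cr^2 .$$

With $b=1$, the same argument bounds the mean squared logarithmic errors at $x_n$ and $x_n/e$ by $Cx_n^{-2\rho}$. For $x>x_n$, the result now follows from (2) and (15).

#### 5.3.2. Lower bound

We use the two-point inequality (Tsybakov, 2009, Section 2.2 and Theorem 2.2). If two laws have Kullback–Leibler divergence $\mathcal K$ and parameter values $\theta_0,\theta_1$, then every $T$ satisfies
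$$\max_i\mathbb E_i(T-\theta_i)^2\ge(\theta_0-\theta_1)^2e^{-\mathcal K}/16 .$$

Take $f_0$ from Section 4, and let $\mathbb E_0$ denote expectation over $\log X$ under $f_0$. Put $f_1(y)=f_0(y)e^{\eta(\log y)}/\mathbb E_0e^\eta$, where
$$\eta(s)=\begin{cases}c_0\,r_n(x)\,w_0\{(s-t)/b\},&x\le x_n,\\ c_0\,x_n^{-\rho}\,w_1(s-\log x_n),&x>x_n.\end{cases}$$
Here $b$ is as in (17), and $w_0,w_1$ are fixed smooth functions. The function $w_0$ is supported in $[-1,1]$, with $w_0(0)=1$. The function $w_1$ vanishes on $(-\infty,-1]$, and $w_1(s)=1+s$ for $s\ge0$. In both cases $\eta(t)=c_0r_n(x)$.

In the first case, (17) gives
$$\mathbb E_0\eta^2e^{|\eta|}\le Cr_n(x)^2bx^{-\alpha}=C/n,\qquad\mathbb E_0|\eta|e^{|\eta|}\le Cr_n(x)\,bx^{-\alpha}.$$
The factor $bx^{-\alpha}$ tends to zero uniformly, since it is monotone in $x$ and tends to zero at $x=1$ and at $x=x_n$. In the second case, for large $n$, the two expectations are at most $Cx_n^{-2\rho-\alpha}=C/n$ and $Cx_n^{-\rho-\alpha}$.

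Thus, uniformly in $x$, $\log\mathbb E_0e^\eta$ is both $o(1)$ and $o(r_n(x))$. Consequently
$$\log f_1(x)-\log f_0(x)\ge c_0r_n(x)/2,$$
and the divergence between the two samples is
$$\mathcal K=n(\log\mathbb E_0e^\eta-\mathbb E_0\eta)\le n\,\mathbb E_0(e^\eta-1-\eta)\le C.$$

It remains to check that $f_1$ belongs to the class when $c_0$ is small.

- In the first case, $\eta^{(j)}=c_0x^{-\rho}b^{\beta-j}w_0^{(j)}\{(s-t)/b\}$. The $(\beta-l)$-Hölder constant of $\eta^{(l)}$ is at most $Cc_0x^{-\rho}$, and $a(s)\asymp x^{-\rho}$ for $|s-t|\le2$.
- In the second case, the derivatives of $\eta$ of order at least two are $O(c_0x_n^{-\rho})$ and are supported in $[\log x_n-1,\log x_n]$. The tail index of $f_1$ is $\alpha-c_0x_n^{-\rho}\le\alpha$.

In both cases, the condition on $M$ leaves a margin of one in the bounds on $\psi(0)$ and $\psi'$. So $f_0$ and $f_1$ lie in $\mathcal H(\alpha,\rho,\beta)$ for large $n$, and (ii) follows. ∎

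### 5.4. Proof of Theorem 3

Write $N(s,b)$ and $\Delta_0(s,b)$ for the quantities computed at the point $e^s$. By (14), $N(s,b)\asymp nbe^{-\alpha s}$.

*Step 1: one event for all points.* Moving $s$ by at most $b$ translates $\xi^{\rm in}$ by at most one. It therefore changes $N$ and $\Delta_0$ by bounded factors only. Apply (12) with $u=4L_b$, for every dyadic $b\le1$ and every $s\in b\mathbb Z\cap[0,\log^2n]$. The total failure probability is at most
$$C\sum_b(1+b^{-1}\log^2n)(b/\log n)^4\le C/\log^2n .$$
Outside this exceptional event, for all $s\in[0,\log^2n]$ and all dyadic $b\le1$,
$$\Delta_0\le C(\sqrt{L_b/N}+L_b/N).\tag{18}$$
The rest of the argument is deterministic and assumes (18).

*Step 2: retained pairs.* For $\iota=(s,b)$ we have
$$\mu_0([-1,0])\asymp\hat N_\iota/N,\qquad|\mu_0([-1,0])-1|\le C\Delta_0 .$$
Hence $\hat N_\iota\le C(N+L_b)$, and $\hat N_\iota\asymp N$ whenever $L_b/N$ is small enough. For large $\Gamma$, every retained pair therefore satisfies $L_b/N\le C/\Gamma$ and
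$$\hat\sigma_\iota\asymp\sigma_\iota:=(1+t-s)\{L_b/(nbe^{-\alpha s})\}^{1/2},$$
with constants that do not depend on $\Gamma$.

If $\iota$ precedes $\iota'$ in the list, then $\sigma_\iota\le C\sigma_{\iota'}$. Indeed, decreasing $b$ increases $\sigma_\iota$, and for $s\le s'\le t$,
$$1+t-s\le(1+t-s')(1+s'-s)\le C(1+t-s')e^{\alpha(s'-s)/2}.$$

*Step 3: the balanced pair.* Put
$$q_\iota=ne^{-(\alpha+2\rho)s}b^{2\beta+1}/L_b,\qquad\text{so that}\qquad(e^{-\rho s}b^\beta)^2\asymp q_\iota L_b/N .$$
Along the list, $q_\iota$ decreases, and consecutive values have bounded ratios. For large $n$, the first value exceeds one and the last does not. Let $\iota^*$ be the first pair with $q_\iota\le1$. Then $q_{\iota^*}\asymp1$.

At $\iota^*$ we have $e^{-(\alpha+2\rho)s}b^{2\beta+1}\le2n^{-1}\log n$. Hence $L_b/N\asymp(e^{-\rho s}b^\beta)^2\to0$ uniformly in $x$, and $\iota^*$ is retained for large $n$.

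Let $\iota$ be a retained pair at or after $\iota^*$. By (16) and (18), the relative errors of the values of $\hat f^+_{b^2}$ used in $T_\iota$ are at most $C\sqrt{L_b/N}$. This is at most $1/2$ for large $\Gamma$. When $s<t$ we have $b=1$, and (15) bounds the extrapolation error. Therefore
$$|T_\iota-\log f(x)|\le C_1\hat\sigma_\iota,$$
where $C_1$ does not depend on $\Gamma$. Choose $\Gamma\ge C_1$. Then $\iota^*$ passes the selection test, so $\hat\iota$ is not later than $\iota^*$, and
$$|T_{\hat\iota}-\log f(x)|\le\Gamma(\hat\sigma_{\hat\iota}+\hat\sigma_{\iota^*})+C_1\hat\sigma_{\iota^*}\le C\sigma_{\iota^*}.$$

*Step 4: the rate.* Write $\iota^*=(s,b)$ and $n'=n/L_b$. From $q_{\iota^*}\asymp1$,
$$b^{2\beta+1}\asymp(e^s/x_{n'})^{\alpha+2\rho},\qquad\sigma_{\iota^*}\asymp(1+t-s)e^{-\rho s}b^\beta .$$
If $s<t$, then $b=1$ and $e^s\asymp x_{n'}$. If $s=t$, then $x\le Cx_{n'}$. In both cases $\sigma_{\iota^*}\asymp r_{n'}(x)$.

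If $b<1$, then $s=t$, and the first relation gives $\log(1/b)\le C+C\log_+(x_n/x)$. So $L_b\le CL_n(x)$ in all cases. Finally, $r_n(x)$ decreases in $n$, and it changes by a bounded factor when $n$ does. Hence $r_{n'}(x)\le Cr_{n/L_n(x)}(x)$. ∎

### 5.5. Proof of Proposition 1

In this proof, constants may also depend on $\alpha$, $p$ and the $\lambda_i$. Put $\theta=\alpha+1$ and $U=2\operatorname{arsinh}(bZ/2)$. By A1 and Taylor's formula, uniformly in $x\ge1$,
$$\frac{\mathbb E\hat f_{1,h}(x)}{f_0(x)}=\mathbb E\,e^{-\theta U}\mathbf 1_{\{U\ge-1-\log x\}}=1+\sum_{j=1}^pP_j(\theta)h^j+O(h^{p+1}),$$
where the $P_j$ are even polynomials vanishing at zero. From the series
$$\{2\operatorname{arsinh}(y/2)\}^2=2\sum_{j\ge1}\frac{(-1)^{j-1}y^{2j}}{j^2\binom{2j}j},$$
the coefficient of $\theta^2$ in $P_p$ is $(-1)^{p-1}u_p/\{p^2\binom{2p}p\}\ne0$. Taking logarithms changes the $P_j$ only by multiples of $\theta^4$. Also,
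$$\sum_ic_i\lambda_i^p=(-1)^{p-1}\prod_i\lambda_i\ne0 .$$
Hence either correction, applied to the means $\mathbb E\hat f_{1,\lambda_ih}(x)$, has relative error $\{C_\alpha+o(1)\}h^p$, where $C_\alpha$ is a nonzero polynomial in $\alpha$. We exclude its finitely many zeros.

Each $\hat f_{1,\lambda_ih}(x)/f_0(x)$ is a sum of independent terms bounded by $C/N$, and $N\to\infty$. Put $\varphi_{(i)}(z)=\lambda_i^{-1/2}\varphi(z/\sqrt{\lambda_i})$. By (3), the covariances of these sums, multiplied by $N$, converge to $\int\varphi_{(i)}\varphi_{(j)}$. Lindeberg's theorem and the delta method give
$$\hat f(x)/f_0(x)-1=\{C_\alpha+o(1)\}h^p+N^{-1/2}\Theta_n,$$
where the $o(1)$ is nonrandom and $\Theta_n$ converges in law to a centred normal variable with variance $\int(\sum_ic_i\varphi_{(i)})^2$. This variance is positive because $\sum_i c_i\varphi_{(i)}$ integrates to one.

The error is therefore not $o_P\{\max(h^p,N^{-1/2})\}$. Since $N\asymp nh^{1/2}x^{-\alpha}$, this maximum is at least $c(nx^{-\alpha})^{-2p/(4p+1)}$. ∎

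## 6. Conclusion

At a fixed point, the TS and JLN corrections of a GBS estimator have the same rate. In a Pareto-type tail they differ, because the smoothing bias of the JLN estimator is proportional to the departure from a power law. For smooth, rapidly decreasing generators, this property and one extrapolation step give the minimax rate at every $x\ge1$. The tuning can be chosen from the data at a logarithmic cost.

The results do not cover Student generators. The constant $\Gamma$ in Theorem 3 is not explicit and would need calibration in practice. Whether the penalty $L_n(x)$ is necessary at each point remains open.

## References

Béranger, B., Duong, T., Perkins-Kirkpatrick, S. E., & Sisson, S. A. (2019). Tail density estimation for exploratory data analysis using kernel methods. *Journal of Nonparametric Statistics*, 31, 144–174.

Carpentier, A., & Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statistica Sinica*, 25, 1133–1144.

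Chen, S. X. (2000). Probability density function estimation using gamma kernels. *Annals of the Institute of Statistical Mathematics*, 52, 471–480.

Di Marzio, M., & Taylor, C. C. (2004). Boosting kernel density estimates: a bias reduction technique? *Biometrika*, 91, 226–233.

Geenens, G., & Wang, C. (2018). Local-likelihood transformation kernel density estimation for positive random variables. *Journal of Computational and Graphical Statistics*, 27, 822–835.

Hall, P., & Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Annals of Statistics*, 12, 1079–1084.

Hirukawa, M. (2010). Nonparametric multiplicative bias correction for kernel-type density estimation on the unit interval. *Computational Statistics and Data Analysis*, 54, 473–495.

Hirukawa, M., & Sakudo, M. (2014). Nonnegative bias reduction methods for density estimation using asymmetric kernels. *Computational Statistics and Data Analysis*, 75, 112–123.

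Hjort, N. L., & Glad, I. K. (1995). Nonparametric density estimation with a parametric start. *Annals of Statistics*, 23, 882–904.

Igarashi, G., & Kakizawa, Y. (2020a). Multiplicative bias correction for asymmetric kernel density estimators revisited. *Computational Statistics and Data Analysis*, 141, 40–61.

Igarashi, G., & Kakizawa, Y. (2020b). Higher-order bias corrections for kernel type density estimators on the unit or semi-infinite interval. *Journal of Nonparametric Statistics*, 32, 617–647.

Jin, X., & Kawczak, J. (2003). Birnbaum–Saunders and lognormal kernel estimators for modelling durations in high frequency financial data. *Annals of Economics and Finance*, 4, 103–124.

Jones, M. C., Linton, O., & Nielsen, J. P. (1995). A simple bias reduction method for density estimation. *Biometrika*, 82, 327–338.

Jones, M. C., Signorini, D. F., & Hjort, N. L. (1999). On multiplicative bias correction in kernel density estimation. *Sankhyā A*, 61, 422–430.

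Kakizawa, Y. (2021). A class of Birnbaum–Saunders type kernel density estimators for nonnegative data. *Computational Statistics and Data Analysis*, 161, 107249.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 454–466.

Marchant, C., Bertin, K., Leiva, V., & Saulo, H. (2013). Generalized Birnbaum–Saunders kernel density estimators and an analysis of financial data. *Computational Statistics and Data Analysis*, 63, 1–15.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1269–1283.

Moriyama, T. (2024). On tail inference in iid settings with nonnegative extreme value index. arXiv:2409.00906.

Ouimet, F. (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target. arXiv:2602.10103.

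Terrell, G. R., & Scott, D. W. (1980). On improving convergence rates for nonnegative kernel density estimators. *Annals of Statistics*, 8, 1160–1163.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *Journal of the American Statistical Association*, 73, 812–815.

Zougab, N., & Adjabi, S. (2016). Multiplicative bias correction for generalized Birnbaum–Saunders kernel density estimators and application to nonnegative heavy tailed data. *Journal of the Korean Statistical Society*, 45, 51–63.
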